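# Limits of Block Recovery in Heterogeneous Panel Data via Doubly Fused M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how well a latent block structure can be recovered by globally minimizing an M-estimation criterion with fused penalties across individuals and over time. The errors are i.i.d. with a positive density. The structure varies in both directions, and each type of individual and of period occupies a non-vanishing share of the panel. Our lower bounds hold simultaneously for all nondecreasing concave penalties and all losses in a class of bounded VC dimension. With two blocks and any fixed gap, however large, a non-vanishing fraction of the cells is misclassified. In the two-block Gaussian location model, exact recovery requires a gap of at least $(2(\sqrt2-1)-o(1))\sigma\sqrt{\log NT}$. An explicit convex criterion attains this constant on a rectangular structure when $N\asymp T$. We also treat more blocks when $\log NT=o(\min(N,T))$. For fixed coefficients and penalties of a common shape, consistent recovery requires two blocks at total variation distance at least $1/2$. On the other hand, we construct a three-block structure that is recovered exactly at a fixed gap.

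**Keywords:** heterogeneous panel data; block structure; M-estimation; fused penalty; lower bound

**MSC:** 62J07; 62H30

## 1. Introduction

Regression coefficients in a panel may differ between groups of individuals, change at structural breaks, or do both. Fused penalties are attractive because they look for such patterns without a prescribed number of groups or breaks. When every individual has its own coefficient in every period, each coefficient is observed only once. Recovery then depends on how much information the penalties pool across the panel.

Su et al. [1] use penalization to identify groups, and Qian and Su [2] use it to date common breaks. Ma and Huang [3] develop concave pairwise fusion for subgroup analysis. Okui and Wang [4], Lumsdaine et al. [5] and Wang et al. [6] recover groups and breaks together by methods with an explicit clustering step. Wang et al. [7] instead fuse all pairs of cells that share an individual or a period. Cui and Li [8] extend this double penalty to M-estimation. They define their estimator as the minimizer of the criterion, and their oracle theorem allows the gap between blocks to shrink almost as fast as $(NT)^{-1/2}$.

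That theorem concerns a local minimizer, which leaves open what minimizing the criterion achieves. Stokell et al. [9] point out this distinction for [3]. With one observation per subject, any method needs a gap of order $\sigma\sqrt{\log n}$ to recover arbitrary subgroups of $n$ subjects. Their argument does not settle the panel problem, since regular block structures can be recovered from row and column averages even at a vanishing gap. The closest method-specific results treat squared loss with a norm penalty. Dunlap and Mourrat [10] show that sum-of-norms clustering cannot separate nearby balls. Zhang [11] shows that total variation denoising on a grid can make errors of order $\sigma$ at corners.

In this paper, we bound what any choice of loss and concave penalties can achieve, under the assumptions of Section 2. For two blocks that vary in both directions, no fixed gap gives consistent recovery (Theorem 1 and Corollary 1). In the Gaussian location model, the best exact recovery threshold over all such structures and criteria is $2(\sqrt2-1)\sigma\sqrt{\log NT}$ when $N\asymp T$ (Corollary 1 and Theorem 3). For any number of blocks there is a barrier of constant order, provided that the penalties have a common shape or the fitted coefficients are accurate (Theorem 2). A three-block example shows that this order cannot be raised (Theorem 4). In particular, the oracle theorem of [8] cannot be strengthened from a local to a global minimizer.

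Several tools are borrowed. We use the swap moves of Boykov et al. [12], Ryser's interchanges in binary matrices [13], and a copying step in the spirit of Zykov's symmetrization [14]. The examples are verified by antisymmetric optimality certificates, as in Chiquet et al. [15] and in [10], where a sign kernel also appears.

## 2. Materials and Methods

### 2.1. Model Setting

Write $n=NT$ and call $e=(i,t)$ a cell. Individuals index rows and periods index columns. The model is

$$y_e=z_e^\top\alpha_{s(e)}+\epsilon_e, \tag{1}$$

where $s(e)$ is one of $L$ block labels, each of which occurs, and the vectors $\alpha_l$ are distinct. Let $b$ and $D$ be the smallest and largest distances between two of them. Let $F_l$ be the law of $X_e=(z_e,y_e)$ in block $l$. The *location model* is the case $z_e\equiv1$.

Two individuals have the same *type* if their rows of labels agree, and likewise for periods. Denote the types by $I_1,\dots,I_G$ and $J_1,\dots,J_K$, with shares $p_g=|I_g|/N$ and $q_k=|J_k|/T$. Each *tile* $I_g\times J_k$ has a single label $s(g,k)$.

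### 2.2. Class of Estimators

We consider the criterion

$$Q(\beta)=\sum_e\rho(y_e-z_e^\top\beta_e)+\frac1N\sum_t\sum_{i<j}P(\|\beta_{it}-\beta_{jt}\|)+\frac1T\sum_i\sum_{t<t'}R(\|\beta_{it}-\beta_{it'}\|). \tag{2}$$

The criterion of [8] has $P=NP_\lambda$ and $R=TP_\gamma$. For distinct vectors $a=(a_1,\dots,a_L)$, put

$$\delta(\beta;a)=\frac1n\#\{e:\beta_e\ne a_{s(e)}\},\qquad \delta(\beta)=\min_a\delta(\beta;a). \tag{3}$$

Thus $\delta(\beta)$ is the misclassification rate of the fitted partition under the best matching. *Exact recovery* means $\delta(\beta)=0$.

### 2.3. Lower Bounds

The following conditions are used.

**(C1).** The pairs $(z_e,\epsilon_e)$ are i.i.d. The error is independent of $z_e$ and has an everywhere positive density $f$.

**(C2).** We have $G,K\ge2$, and all shares $p_g,q_k$ are at least $\eta>0$.

**(C3).** The functions $P,R$ are nondecreasing and concave on $[0,\infty)$, vanish at zero, and are not both identically zero.

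**(C4).** The loss belongs to a nonrandom class $\mathcal R$ of real measurable functions for which the sets

$$\{(z,y):\rho(y-z^\top a)-\rho(y-z^\top a')>x\},$$

indexed by $\rho\in\mathcal R$, $a$, $a'$ and $x$, have VC dimension at most $V$, where $V\ge1$.

A *fused estimate* is any global minimizer of (2) for some $\rho,P,R$ satisfying (C3) and (C4). In asymptotic statements, $\eta$ and $V$ are fixed.

**Remark 1.** *Condition (C2) says that both groups and breaks are present and that none is small. Condition (C3) includes SCAD, MCP, Lasso and $\ell_0$ penalties with any tuning. In the location model, the class of all convex losses satisfies (C4) with $V=2$, because the sets are half-lines. With a fixed number of covariates, (C4) holds for piecewise polynomial losses with bounded degree and a bounded number of pieces. These include the $L_1$, $L_2$, Huber, quantile and Tukey losses. The bounds below hold for all fused estimates at once, so tuning may depend on the data and even on the truth.*

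We measure the separation of the blocks by

$$H(u)=\sup\{F_l(E):F_{l'}(E)\le u\},\qquad \omega=\int_0^1(1-H(u))\,du, \tag{4}$$

where the supremum runs over events $E$ and all labels $l,l'$, possibly equal. The function $H$ is the envelope of the ROC curves. It is nondecreasing, and $H(u)\ge\min(u,1)$. The laws $F_l$ are mutually absolutely continuous, so $H(0+)=0$ and $\omega>0$.

**Theorem 1.** *Suppose that (C1)–(C4) hold and $L=2$. There is a constant $C$, depending only on $\eta$, such that with probability at least $1-1/n$ every fused estimate satisfies*

$$H\left(C\,\frac{\delta(\widehat\beta)}{\omega}+C\,\frac{V\log n}{n}\right)\ge\frac{\omega}{C}. \tag{5}$$

Define

$$b_n^*=2(\sqrt2-1)\,\sigma\sqrt{\log n}. \tag{6}$$

**Corollary 1.** *Under the conditions of Theorem 1, each of the following holds with probability tending to one.*

*(i) If the coefficients and the law of $(z_e,\epsilon_e)$ are fixed, every fused estimate has $\delta(\widehat\beta)\ge c$ for a constant $c>0$.*

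*(ii) In the location model with $N(0,\sigma^2)$ errors, no fused estimate achieves exact recovery if $\limsup b/b_n^*<1$.*

*(iii) In the location model with Student $t_\nu$ errors, no fused estimate achieves exact recovery if $b=o\big((n/\log n)^{1/(2\nu+2)}\big)$.*

The proofs are in Appendix A.1.

**Remark 2.** *The constant in (6) balances two probabilities. One is the chance that an observation from the upper block exceeds the whole lower block, roughly $\Phi(b/\sigma-\sqrt{2\log n})$. The other is the chance that two observations, one from each block, are in the wrong order, which is $\omega=\Phi(-b/(\sqrt2\sigma))$. Part (iii) shows that the required gap is polynomial under Student errors, even for a redescending loss such as Tukey's.*

We next allow any number of blocks. Let $\tau_{ll'}=\sup_E|F_l(E)-F_{l'}(E)|$, and put

$$\tau=\max_{l,l'}\tau_{ll'},\qquad \ell=\max_{l\ne l'}\frac{\tau_{ll'}}{\|\alpha_l-\alpha_{l'}\|}.$$

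**Theorem 2.** *Under (C1)–(C4), there is a constant $C$, depending only on $\eta$, such that the following holds with probability at least $1-1/n$. For any fused estimate and any distinct $a_1,\dots,a_L$, set*

$$\chi=H\left(C\delta(\widehat\beta;a)+C\sqrt{V\log n/\min(N,T)}\right).$$

*(i) If $P$ and $R$ are multiples of one function, then $\tau+C\chi\ge1/2$.*

*(ii) For arbitrary $P$ and $R$, if $\max_l\|a_l-\alpha_l\|\le\theta b/2$ with $\theta<1$, then*

$$\ell D+C\chi\frac Db\ge\frac{1-\theta}{2(1+\theta)}.$$

The proof is in Appendix A.2.

**Remark 3.** *In the Gaussian location model, $\ell\le1/(\sigma\sqrt{2\pi})$. Suppose that $\log n=o(\min(N,T))$, that $D/b$ is bounded, and that $\limsup D/\sigma<\sqrt{\pi/2}$. By part (ii), no fused estimate has both a vanishing misclassification rate and coefficient errors $o_p(b)$. If also $\sqrt n\,b\to\infty$, a root-$n$ consistent oracle estimator is a global minimizer with probability tending to zero.*

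## 3. Examples

Both examples use the location model and a convex loss.

### 3.1. Attaining the Two-Block Threshold

**Example 1.** *Let $p=9/10$, and let $N,T$ be multiples of ten. Take $S=I\times J$ with $|I|=pN$ and $|J|=pT$. The mean is $b$ on $S$ and zero elsewhere, as when a treatment reaches one group at a common date. The errors are $N(0,\sigma^2)$. Put $M=\sqrt{2\log n}$, $\zeta=n^{-1/5}$ and*

$$\psi(x)=-\frac{2p^2}{1+p}+\frac{1-\zeta}{1+p}\big(3\Phi(x)^2-1\big)+\frac1{10}\min\{(x-M-1)_+,1\}. \tag{7}$$

*Use a loss with $\rho'(x)=\psi(x/\sigma)$, and let $P(d)=R(d)=d$.*

This criterion is strictly convex and does not depend on $I$, $J$ or $b$. For large $n$, a translate of $\rho$ has its unique minimum at zero, as required in [8]. Translating the loss does not change the fitted partition.

**Theorem 3.** *In Example 1, suppose that $N\asymp T$ and $\liminf b/b_n^*>1$. Then the minimizer of (2) achieves exact recovery with probability tending to one.*

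The proof is in Appendix A.3. It follows that the constant in Corollary 1(ii) cannot be increased.

**Remark 4.** *Classifying each cell separately needs $b\sim2\sqrt2\,\sigma\sqrt{\log n}$. The largest possible gain from double fusion with two blocks is therefore the factor $2+\sqrt2$. The data themselves permit far more. In Example 1, splitting the sorted row means and the sorted column means at their largest gaps, as in [16], recovers $S$ once $b\gg\sigma\sqrt{\log n/\min(N,T)}$. This follows from a union bound on those means.*

### 3.2. Recovering Three Blocks at a Fixed Gap

**Example 2.** *Let $N,T$ be even. Half of the individuals have mean $\alpha_1=0$ for $t\le T/2$ and $\alpha_2=b$ afterwards. The others have mean $\alpha_3=70b$ throughout. Use*

$$\rho(x)=\log\cosh x,\qquad P(d)=4\min(d,2b),\qquad R(d)=\tfrac32d.$$

**Theorem 4.** *For every distribution of the i.i.d. errors, there is a finite $b_0$ with the following property. In Example 2, let $b\ge b_0$ and $\log n=o(\min(N,T))$. With probability tending to one, (2) has a unique global minimizer. It achieves exact recovery, and its values are within $b_0/2$ of the true means.*

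The proof is in Appendix A.4. No moment condition is needed. Hence Corollary 1(i) fails for three blocks. Taking $b=b_0/\theta$ shows that Theorem 2(ii) has the correct order for every fixed $\theta\in(0,1)$.

## 4. Discussion

The obstruction comes from the two penalties competing with each other. A noisy cell is kept on the correct side of a break by its column, and in the correct group by its row. Yet the column penalty also rewards erasing the groups, and the row penalty rewards erasing the break. With two blocks, these requirements conflict at every fixed gap.

The lower bounds concern global minimizers of (2). They do not cover pair-specific adaptive weights, post-processing, or an algorithm that stops at a favourable local minimum. The constant in (6) is optimal over the two-block structures satisfying (C2), but we have not found the threshold of each individual structure. We also do not know whether the constant $1/2$ in Theorem 2 is best possible.

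## Appendix A

Constants $C$ depend only on $\eta$ and may change between lines. Given $\widehat\beta$ and $a$, call a cell *good* if $\widehat\beta_e=a_{s(e)}$ and *bad* otherwise. The *ideal array* has value $a_{s(e)}$ at every cell.

By (C3), the penalties are subadditive and nondecreasing. Moving one cell by a distance $d$ therefore changes each of its column terms by at most $P(d)/N$, and each of its row terms by at most $R(d)/T$.

We use the relative deviation inequality of Vapnik and Chervonenkis ([17], Theorem 5.1, combined with Sauer's lemma). Let $\mu$ be the empirical law of $m$ independent draws from $F$. With probability at least $1-x$, all sets in a class of VC dimension at most $V$ satisfy

$$|F(E)-\mu(E)|\le2\sqrt{\max\{F(E),\mu(E)\}\,\frac{V\log(2m+1)+\log(8/x)}{m}}. \tag{A1}$$

We apply it to the sets in (C4) and to their complements.

### Appendix A.1. Proofs of Theorem 1 and Corollary 1

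There are at most $\eta^{-2}$ tiles, each with at least $\eta^2n$ cells. By (A1), with probability at least $1-1/n$, the true and empirical laws of every tile satisfy

$$F(E)\le2\mu(E)+v_n,\qquad \mu(E)\le2F(E)+v_n,\qquad v_n=CV\log n/n, \tag{A2}$$

for all these sets. The rest of the proof is deterministic.

Label the blocks $0$ and $1$. Let $a_0\ne a_1$ attain $\delta=\delta(\widehat\beta)$, and put $\delta'=\delta/\eta^2$. At most a fraction $\delta'$ of each tile is bad. Write $P,R$ for the values of the penalties at $\|a_1-a_0\|$. Their sum is positive by (C3), so we may rescale $Q$ to make $P+R=1$.

Let $r_g$ and $c_k$ be the fractions of label $1$ in a row of type $g$ and in a column of type $k$. Define

$$w_{gk}=P(1-2c_k)+R(1-2r_g),\qquad \kappa_{gk}=Pp_g+Rq_k\in[\eta,1].$$

**Step 1: a critical pair of tiles.** We claim that, after possibly exchanging the labels, there are tiles $\mathcal T_0,\mathcal T_1$ with labels $0,1$ whose values of $w$ and $\kappa$ satisfy

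$$w_0\le w_1+\kappa_1. \tag{A3}$$

The binary matrix $s(g,k)$ has distinct rows and distinct columns. Suppose first that two rows have incomparable supports. Then the matrix contains a $2\times2$ permutation submatrix. Since $w$ is additive in rows and columns, its sums over the two zeros and over the two ones are equal. This gives tiles with $w_0\le w_1$.

Otherwise, order the rows so that their supports increase. Since the columns are distinct, rows $g$ and $g+1$ differ in exactly one column $k_g$. If $G\ge3$, columns $k_1$ and $k_2$ differ only in row $2$. If $G=2$, any other column is constant, and so differs from column $k_1$ in exactly one row.

In both cases, some entry $(g,k)$ has the following property: flipping it turns row $g$ into another row $g'$, and column $k$ into another column $k'$. Name the labels so that this entry is $1$. Then $(g',k)$ and $(g,k')$ have label $0$, and

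$$w_{g'k}=w_{gk}+2Rq_k,\qquad w_{gk'}=w_{gk}+2Pp_g.$$

Their average is $w_{gk}+\kappa_{gk}$, which proves (A3).

**Step 2: switching cells.** Let $A$ be a set of good cells forming a fraction $\phi$ of a tile $(g,k)$ with label $0$. Switch their values to $a_1$. If $A^t$ and $A_i$ are the column and row sections of $A$, the penalty of the ideal array changes by

$$|A|w_{gk}-\frac PN\sum_t|A^t|^2-\frac RT\sum_i|A_i|^2\le|A|(w_{gk}-\phi\kappa_{gk}),$$

by the Cauchy–Schwarz inequality. For a tile with label $1$, switching to $a_0$ gives the same bound with $-w_{gk}$ in place of $w_{gk}$.

The corresponding change for $\widehat\beta$ differs only through pairs containing a bad cell. It therefore differs by at most $2\delta n$. Define

$$u(z,y)=w_0+\rho(y-z^\top a_1)-\rho(y-z^\top a_0).$$

Optimality of $\widehat\beta$ and (A3) give

$$\frac1{|\mathcal T_0|}\sum_{e\in A}u(X_e)\ge\eta\phi^2-2\delta'\qquad(A\subset\mathcal T_0), \tag{A4}$$

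$$\frac1{|\mathcal T_1|}\sum_{e\in A}u(X_e)\le\phi(w_0-w_1-\phi\kappa_1)+2\delta'\le1-\phi+2\delta'\qquad(A\subset\mathcal T_1). \tag{A5}$$

**Step 3: comparing the tiles.** Put $\xi=\eta\omega/72$ and $x_0=6\delta'/\xi+v_n$. To prove (5), it suffices to show that $H(x_0)\ge\xi$. This is immediate if $x_0\ge\xi$, so assume $\delta'\le\xi^2$ and $v_n\le\xi$.

Apply (A4) to the good cells with $u\le x$. Their fraction satisfies $\eta\phi^2\le x\phi+2\delta'$. For $x=-\xi$, this gives $\phi\le2\delta'/\xi$. For $x\ge0$, since $\eta\le1/2$, it gives

$$\phi\le x/\eta+\sqrt{2\delta'/\eta}\le(x+\xi)/\eta.$$

Adding the bad cells and using (A2), we obtain

$$F_0(u\le-\xi)\le x_0,\qquad F_0(u\le x)\le4(x+\xi)/\eta\quad(x\ge0).$$

Let $\mu_1$ be the empirical law on $\mathcal T_1$. By (4) and (A2),

$$\mu_1(u\le-\xi)\le2H(x_0)+\xi,\qquad \mu_1(u>x)\ge\tfrac12\big[1-H(4(x+\xi)/\eta)\big]-\tfrac12\xi.$$

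Now let $A$ consist of the good cells of $\mathcal T_1$ with $u>-\xi$. The right side of (A5) is at most $2H(x_0)+4\xi$. Its left side is at least

$$-\xi+\int_0^1\big(\mu_1(u>x)-\delta'\big)\,dx\ge\frac\eta8\int_{4\xi/\eta}^1(1-H(x))\,dx-\frac52\xi\ge\frac{\eta\omega}8-3\xi=6\xi.$$

Hence $H(x_0)\ge\xi$, which proves Theorem 1. ∎

**Proof of Corollary 1.** Part (i) follows from (5), because $\omega$ is a positive constant and $H(0+)=0$.

For (ii), take $\sigma=1$, $M=\sqrt{2\log n}$ and $r=\sqrt2-1$, so that $b_n^*=(1-r)M=\sqrt2\,rM$. The Neyman–Pearson lemma gives $H(u)=\Phi(\Phi^{-1}(u)+b)$, and hence $\omega=\Phi(-b/\sqrt2)$. If $\limsup b/b_n^*<1$, then for some $c>0$ and all large $n$,

$$H(CV\log n/n)=\Phi\big(b-(1+o(1))M\big)\le n^{-r^2-c},\qquad \omega\ge n^{-r^2-o(1)}.$$

Thus (5) fails when $\delta(\widehat\beta)=0$.

For (iii), both likelihood ratios are bounded by $\Lambda=C_\nu(1+b)^{\nu+1}$. Therefore $H(u)\le\Lambda u$ and $\omega\ge1/(2\Lambda)$. If $\delta(\widehat\beta)=0$, then (5) forces $\Lambda^2\ge n/(2C^2V\log n)$, contrary to the assumption on $b$. ∎

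### Appendix A.2. Proof of Theorem 2

Apply (A1) to all segments $\{i\}\times J_k$ and $I_g\times\{t\}$. With probability at least $1-1/n$, their empirical probabilities are uniformly within

$$v_n=C\sqrt{V\log n/\min(N,T)}$$

of the true ones. By averaging, the same holds for the empirical law $\mu_{gk}$ of each tile.

Write $\delta=\delta(\widehat\beta;a)$. Since $H$ is nondecreasing, it suffices to prove the theorem with $\chi=H(\delta/\eta^2+v_n)$. We may assume that $\chi$ is below a small constant depending on $\eta$, as both claims are otherwise trivial. In particular, $\delta/\eta^2+v_n\le\chi$.

For a triple $(g,k,k')$, write

$$l=s(g,k),\quad l'=s(g,k'),\quad d=\|a_l-a_{l'}\|,\quad h(z,y)=\rho(y-z^\top a_{l'})-\rho(y-z^\top a_l).$$

Let $\langle\cdot\rangle$ denote the average over triples with weights $p_gq_kq_{k'}$. Let $d_*$ be the largest $d$, and put $W=P(d_*)+R(d_*)$. Since $K\ge2$, both $d_*$ and $W$ are positive.

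**Step 1: exchanging two cells.** Fix a triple. Choose $i\in I_g$ whose row has at most $\delta T/\eta$ bad cells. Let $m$ be the minimum of $h$ over the good cells of $\{i\}\times J_k$.

Exchange the values of the minimizing cell and any good cell $e'\in\{i\}\times J_{k'}$. The row penalty is unchanged, and the column penalty rises by at most $2P(d)$. Optimality gives $h(X_{e'})\le m+2P(d)$. Consequently,

$$F_l(h<m)\le\delta/\eta^2+v_n,\qquad F_{l'}(h>m+2P(d))\le\delta/\eta^2+v_n.$$

By (4), every block law gives probability at most $2\chi$ to the event $h\notin[m,m+2P(d)]$.

Call a cell *regular* if it is good and avoids this event for every triple. At most a fraction $C\chi<1$ of each tile is irregular.

Moving a single cell shows that $m\ge-W$, and also that $h\le W$ on the good cells of tile $(g,k')$. That tile contains a regular cell, so $|m|\le W$.

Let $\bar h$ be $h$ clipped to $[m,m+2P(d)]$. Then $|\bar h|\le3W$, and $\bar h=h$ on regular cells. Moreover,

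$$(\mu_{gk}-\mu_{gk'})\bar h=\int_m^{m+2P(d)}(\mu_{gk}-\mu_{gk'})(h>x)\,dx\le2P(d)(\tau_{ll'}+2v_n). \tag{A6}$$

**Step 2: copying a column.** Draw $k'$ with probabilities $q_{k'}$. Give every regular cell in a row of type $g$ the value $a_{s(g,k')}$, and leave the other cells unchanged.

Exchanging $k$ and $k'$ changes the sign of $h$. Hence, by (A6), the expected change in the loss is at most

$$\frac n2\big\langle(\mu_{gk}-\mu_{gk'})\bar h\big\rangle+Cn\chi W\le n\langle\tau_{ll'}P(d)\rangle+Cn\chi W.$$

Now apply the same operation to every cell of the ideal array. It preserves the column penalty in expectation and removes the whole row penalty, which equals $\frac n2\langle R(d)\rangle$. The actual change in the penalty differs only through pairs containing an irregular cell. No cell moves farther than $d_*$, so this difference is at most $Cn\chi W$. Optimality yields

$$\langle R(d)\rangle\le2\langle\tau_{ll'}P(d)\rangle+C\chi W. \tag{A7}$$

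Since $G\ge2$, the same argument applies to the transposed panel, with $P$ and $R$ exchanged.

**Step 3: combining the directions.** For (i), write $P=\lambda(P+R)$ with $\lambda\in[0,1]$. Dividing (A7) by $\langle P(d)+R(d)\rangle\ge\eta^3W$ gives $1-\lambda\le2\tau\lambda+C\chi$. The transposed inequality is $\lambda\le2\tau(1-\lambda)+C\chi$. Adding the two proves (i).

For (ii), put $D'=(1+\theta)D$. The accuracy assumption gives

$$d\le D',\qquad \tau_{ll'}\le\frac{\ell d}{1-\theta},\qquad \langle d\rangle\ge\eta^3(1-\theta)b.$$

By (C3), $R(d)\ge R(D')d/D'$ and $P(d)\le P(D')$. Substitution in (A7) gives

$$R(D')\le\frac{1+\theta}{1-\theta}\left[2\ell D\,P(D')+C\chi\frac Db\big(P(D')+R(D')\big)\right].$$

Add the transposed inequality and divide by $P(D')+R(D')>0$. ∎

### Appendix A.3. Proof of Theorem 3

Take $\sigma=1$. Give weight $1/N$ to pairs in a column and $1/T$ to pairs in a row. For an antisymmetric array $\Theta_{ee'}$, let $\operatorname{div}\Theta(e)$ be its weighted sum over $e'$. By strict convexity, $\beta$ is the unique minimizer if

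$$\psi(y_e-\beta_e)=\operatorname{div}\Theta(e),\qquad |\Theta_{ee'}|\le1,\qquad \Theta_{ee'}=1\ \text{ whenever }\beta_e>\beta_{e'}. \tag{A8}$$

**Step 1: the fitted values.** For large $n$, the equations

$$\frac1{|S^c|}\sum_{e\notin S}\psi(y_e-a_0)=-\frac{2p^2}{1+p},\qquad \frac1{|S|}\sum_{e\in S}\psi(y_e-a_1)=2(1-p) \tag{A9}$$

have unique solutions, since both right sides are interior to the range of $\psi$. Let $\beta$ equal $a_1$ on $S$ and $a_0$ elsewhere.

With probability tending to one, $y_e\le M$ for all $e\notin S$. The last term of (7) then vanishes at $y_e-a$ for these cells whenever $|a|\le1$. The function $a\mapsto\mathrm E[3\Phi(\epsilon-a)^2-1]$ vanishes at zero and has a negative derivative there. Monotonicity and Chebyshev's inequality give $a_0=O_p(n^{-1/2})$.

The function $\psi$ is bounded and Lipschitz, uniformly in $n$. Using $1-\Phi^2\le2(1-\Phi)$, we obtain

$$\frac1{|S|}\sum_{e\in S}\psi(y_e-a_0)-2(1-p)\ge\frac1{10}\Phi(b-M-2)-4\Phi(-b/\sqrt2)-2\zeta-O_p(n^{-1/2}).$$

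Let $r=\sqrt2-1$. Since $\liminf b/b_n^*>1$, the first term on the right is eventually at least $n^{-r^2+c}$ for some $c>0$. The others are $O_p(n^{-r^2})$, because $b/\sqrt2\ge rM$ and $r^2<1/5$. Comparison with (A9) shows that $a_1>a_0$ with probability tending to one.

**Step 2: an approximate certificate.** Let $B=I^c\times J^c$, and call $I^c\times J$ and $I\times J^c$ the *arms*. Define the antisymmetric kernel

$$k(x,x')=\operatorname{sign}(x-x')\,\Phi(\max(x,x')).$$

It is bounded by one and nonincreasing in $x'$, and $\mathrm Ek(x,\epsilon)=(3\Phi(x)^2-1)/2$.

Write $\psi_e=\psi(y_e-\beta_e)$. Define $\Theta^0$ by antisymmetry and

$$\Theta^0_{ee'}=\begin{cases}
1,& e\in S,\ e'\notin S,\\
(\psi_e-\psi_{e'})/(2p),& e,e'\in S,\\
(1-\zeta)k(y_e,y_{e'}),& e,e'\text{ in the same arm},\\
\big[p+(1-\zeta)k(y_e,y_{e'})\big]/(1+p),& e\text{ in an arm},\ e'\in B,\\
(1-\zeta)k(y_e,y_{e'})/(1+p),& e,e'\in B.
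\end{cases}$$

Cells in different arms share no row or column, so this covers all pairs. The oscillation of $\psi$ is at most $3/1.9+0.1<1.7$, whereas $2p=1.8$. For large $n$, therefore, $|\Theta^0|\le1-\zeta/2$ within $S$ and within $S^c$.

By (A1) for half-lines, the empirical distribution functions of all row and column segments of all tiles have uniform error $O_p(v_n)$, where $v_n=n^{-1/4}\sqrt{\log n}$. The same bound holds for averages of uniformly bounded monotone functions, including data-dependent ones.

For $e\in S$, the divergence equals $2(1-p)+\psi_e$ minus the average of the row mean and the column mean of $\psi_{e'}$ within $S$. By (A9), this is $\psi_e+O_p(v_n)$.

For a cell in an arm, the constant terms of the divergence sum to

$$-p+\frac{(1-p)p}{1+p}=-\frac{2p^2}{1+p},$$

and the total weight on $(1-\zeta)k$ is $1+(1-p)/(1+p)=2/(1+p)$. For a cell in $B$, these two quantities are again $-2p^2/(1+p)$ and $2/(1+p)$. Thus, uniformly over $e\notin S$,

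$$\operatorname{div}\Theta^0(e)=-\frac{2p^2}{1+p}+\frac{1-\zeta}{1+p}\big(3\Phi(y_e)^2-1\big)+O_p(v_n)=\psi_e+O_p(v_n).$$

**Step 3: correcting the certificate.** The residual $\Delta_e=\psi_e-\operatorname{div}\Theta^0(e)$ is uniformly $O_p(v_n)$. By (A9) and antisymmetry, it sums to zero on $S$ and on $S^c$.

For each arm, add to $\Theta^0$ on all pairs from that arm to $B$ the arm's mean residual divided by $1-p$. The new residual, still denoted by $\Delta$, is $O_p(v_n)$ and sums to zero on each tile.

On a tile with shares $p',q'$, let $\bar\Delta_i$ be the row means of $\Delta$. Add $(\Delta_e-\Delta_{e'})/q'$ on row pairs and $(\bar\Delta_i-\bar\Delta_j)/p'$ on column pairs. These additions have divergences $\Delta_e-\bar\Delta_i$ and $\bar\Delta_i$, so they remove the residual exactly.

All corrections lie within $S$ or within $S^c$, and have size $O_p(v_n)=o_p(\zeta)$. Hence (A8) holds with probability tending to one. ∎

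### Appendix A.4. Proof of Theorem 4

Choose $c$ with $\tanh c\ge0.9$ and $\mathbb P(|\epsilon|>c)\le1/32$, and put $b_0=4c$. By Hoeffding's inequality, with probability tending to one, at most $1/16$ of the errors in each half-row exceed $c$ in absolute value. We work on this event.

**Step 1: localization.** Assign the interval $[-b/2,3b/2]$ to the first group and $[69.5b,70.5b]$ to the second. We show that clipping an array to these intervals strictly lowers $Q$ whenever it changes the array.

Fix a row and a level $x$ above its interval. Let $A$ be the set of its cells with $\beta_e>x$, and put $\phi=|A|/T$. The loss plus row penalty, evaluated at $\min(\beta_e,x)$, has derivative

$$\sum_{e\in A}\tanh(x-y_e)+\tfrac32|A|(1-\phi)$$

for almost every $x$. If $\phi\le1/4$, this is at least $|A|(-1+9/8)$. If $\phi>1/4$, at least three quarters of $A$ have $x-y_e\ge c$, so it is at least $|A|(3/8-1/4)$. In both cases it is at least $|A|/8$.

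The same argument applies below the interval. Integrating over $x$, we find that clipping lowers the loss plus row penalty by at least one eighth of the total distance moved.

Clipping does not increase column terms within a group. A column term between the groups can increase only if its two values were less than $2b$ apart. The intervals are $68b$ apart, so one of these two cells then moves more than $33b$. Such a cell belongs to $N/2$ between-group pairs, each costing at most $8b/N$. Their total cost is at most $4b<33b/8$, which proves the claim.

The criterion is continuous and coercive, so minimizers exist, and they all lie in the intervals. There, $Q$ differs by a constant from a strictly convex criterion $Q'$. Its penalty is a weighted sum of absolute differences, with weight $4/N$ on within-group column pairs and $3/(2T)$ on row pairs.

**Step 2: the minimizer of $Q'$.** Choose $a_1,a_2,a_3$ so that the block means of $\psi_e=\tanh(y_e-a_{s(e)})$ are $-3/4$, $3/4$ and $0$. Since $\frac{15}{16}\cdot0.9-\frac1{16}>\frac34$, we have $|a_l-\alpha_l|<2c$. Thus $a_1<a_2$, and all three values lie in their intervals.

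Let $\bar\psi_e$ be the mean of $\psi$ over the cells in the same column and group as $e$. We construct a certificate as in (A8), using the weights of $Q'$.

On within-group column pairs, set $\Theta_{ee'}=(\psi_e-\psi_{e'})/2$. These values lie in $[-1,1]$ and contribute $\psi_e-\bar\psi_e$ to the divergence.

On row pairs from block $2$ to block $1$, set $\Theta_{ee'}=1$. This contributes the block mean of $\psi$.

On row pairs within a block covering a share $q\in\{1/2,1\}$ of the periods, set $\Theta_{ee'}=2(\bar\psi_e-\bar\psi_{e'})/(3q)$. This contributes $\bar\psi_e$ minus the block mean. These values are uniformly $o_p(1)$, by (A1) for half-lines.

The three contributions sum to $\psi_e$. With probability tending to one, the array $(a_{s(e)})$ is therefore the unique minimizer of $Q'$, and hence of $Q$. ∎

## References

1. Su, L.; Shi, Z.; Phillips, P.C.B. Identifying latent structures in panel data. *Econometrica* **2016**, *84*, 2215–2264.
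2. Qian, J.; Su, L. Shrinkage estimation of common breaks in panel data models via adaptive group fused Lasso. *J. Econom.* **2016**, *191*, 86–109.
3. Ma, S.; Huang, J. A concave pairwise fusion approach to subgroup analysis. *J. Am. Stat. Assoc.* **2017**, *112*, 410–423.
4. Okui, R.; Wang, W. Heterogeneous structural breaks in panel data models. *J. Econom.* **2021**, *220*, 447–473.
5. Lumsdaine, R.L.; Okui, R.; Wang, W. Estimation of panel group structure models with structural breaks in group memberships and coefficients. *J. Econom.* **2023**, *233*, 45–65.
6. Wang, Y.; Phillips, P.C.B.; Su, L. Panel data models with time-varying latent group structures. *J. Econom.* **2024**, *240*, 105685.
7. Wang, W.; Yan, X.; Ren, Y.; Xiao, Z. Bi-integrative analysis of two-dimensional heterogeneous panel data model. *arXiv* **2021**, arXiv:2110.10480.
8. Cui, W.; Li, Y. Bicluster analysis of heterogeneous panel data via M-estimation. *Mathematics* **2023**, *11*, 2333.
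9. Stokell, B.G.; Shah, R.D.; Tibshirani, R.J. Modelling high-dimensional categorical data using nonconvex fusion penalties. *J. R. Stat. Soc. Ser. B* **2021**, *83*, 579–611.
10. Dunlap, A.; Mourrat, J.-C. Sum-of-norms clustering does not separate nearby balls. *J. Mach. Learn. Res.* **2024**, *25*; arXiv:2104.13753.
11. Zhang, T. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. *arXiv* **2026**, arXiv:2611.40270.
12. Boykov, Y.; Veksler, O.; Zabih, R. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Mach. Intell.* **2001**, *23*, 1222–1239.
13. Ryser, H.J. Combinatorial properties of matrices of zeros and ones. *Can. J. Math.* **1957**, *9*, 371–377.
14. Zykov, A.A. On some properties of linear complexes. *Mat. Sb.* **1949**, *24*, 163–188.
15. Chiquet, J.; Gutierrez, P.; Rigaill, G. Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Stat.* **2017**, *26*, 205–216.
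16. Brault, V.; Channarond, A. Fast and consistent algorithm for the latent block model. *arXiv* **2016**, arXiv:1610.09005.
17. Boucheron, S.; Bousquet, O.; Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **2005**, *9*, 323–375.
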